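# The Pass Complexity of Streaming Best Arm Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** In streaming best arm identification, $n$ arms arrive one at a time and only $s$ of them can be stored. We study how many passes a sample efficient algorithm needs when the gap $\Delta$ between the two best arms is unknown. For $O(n/\Delta^2)$ samples, the best known lower bound was $\Omega(\ln(1/\Delta)/\ln\ln(1/\Delta))$. We show that the answer is $\Theta(\ln(1/\Delta))$, even if 99% of the arms can be stored. More generally, $\gamma n/\Delta^2$ samples correspond to $\Theta(1+\ln(1/\Delta)/\ln\gamma)$ passes, and we find the leading constant for large $\gamma$. The lower bound adapts an argument about batched algorithms, and also applies to gap-dependent regret. The upper bound comes from a new algorithm whose sample complexity has no multiplicative $\ln\ln(1/\Delta)$ factor.

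## 1 Introduction

A multi-armed bandit is a finite collection of unknown distributions, called arms, which an algorithm can sample (or *pull*). Classical methods for finding the arm of largest mean may return to any arm at any time. When the arms are very numerous, keeping all of them available is unrealistic.

In the *streaming* model, the arms are presented one after the other. An arm that is not stored is lost until the next pass over the stream. One pass is enough if the algorithm knows how close the two best means are. Otherwise it has to guess how long to spend on each arm: too long wastes samples, and too short wastes a pass. We determine the rate at which one of these resources can be exchanged for the other.

### 1.1 Streaming Best Arm Identification

There are $n\ge2$ arms with rewards in $[0,1]$ and means $\mu=(\mu_i)_{i\in[n]}$. When the best arm $i^\star$ is unique, we write $\Delta_i=\mu_{i^\star}-\mu_i$ and $\Delta(\mu)=\min_{i\ne i^\star}\Delta_i$.

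During a **pass**, each arm arrives once, in a fixed order. An algorithm with **memory** $s$ stores at most $s$ arms. It may pull the stored arms and the arriving arm as often as it wishes, and no other arm. We denote by $\tau$ its number of pulls and by $R\ge1$ the number of passes it starts.

An algorithm is **$\delta$-correct** on $\mu$ if it returns $i^\star$ with probability at least $1-\delta$. For $\gamma\ge1$, it is **$\gamma$-efficient** on $\mu$ if
$$\mathbb E_\mu[\tau]\le \gamma\, n/\Delta(\mu)^2 .$$
Consider the algorithms that have both properties on all instances of gap at least $\Delta$. The **pass complexity** $R^\star$ is the infimum, over those algorithms, of the largest value of $\mathbb E_\mu[R]$ on those instances.

Two restrictions exist even with unlimited memory. The factor $\gamma$ must be at least of order $\ln(1/\delta)$ (Mannor and Tsitsiklis, 2004). Adapting to the gap also costs order $\Delta^{-2}\ln\ln(1/\Delta)$ samples on some two-armed instances (Farrell, 1964).

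Throughout, $c$ and $C$ denote positive universal constants that may change from line to line.

### 1.2 Related Work

Assadi and Wang (2020) introduced the model. They showed that if the gap is known, one pass, one stored arm and $O(n\Delta^{-2}\ln(1/\delta))$ samples suffice, and they asked what happens if it is not. With one pass and memory $o(n)$, the sample complexity is then unbounded (Assadi and Wang, 2022).

Jin et al. (2021) gave an algorithm with one stored arm, $O(\ln(1/\Delta))$ passes and $O(\sum_{i\neq i^\star}\Delta_i^{-2}\ln(\delta^{-1}\ln\Delta_i^{-1}))$ samples. When all gaps are equal, this corresponds to $\gamma$ of order $\ln\ln(1/\Delta)$.

The closest work to ours is that of Assadi and Wang (2024). They prove that $\Omega(\ln(1/\Delta)/\ln\ln(1/\Delta))$ passes are necessary for constant $\gamma$. Their result needs an adversarial order, memory $o(n/\ln^3(1/\Delta))$ and $\delta\le1/2000$. For a fixed number $P$ of passes, their construction forces $\gamma$ to be at least of order $\Delta^{-1/(15(P+1))}$. Karpov and Wang (2025) study a different trade-off, in which the gap is known and the target is $\sum_i\Delta_i^{-2}$.

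For regret, the multi-pass minimax rates are due to Agarwal et al. (2022) and He et al. (2025). The former also give a gap-dependent upper bound that scales as $T^{1/(P+1)}$, up to logarithms, for horizon $T$. Ye et al. (2025) obtain gap-dependent lower bounds for one pass.

Our starting point is a paper on another model. Tuynman and Degenne (2025), generalizing an idea of Tao et al. (2019), bound the number of *batches* of a sample efficient algorithm. They contract an instance geometrically towards a constant vector, and show that efficiency on each instance of the sequence limits the progress made on the next. Their bound also has an iterated logarithm in the denominator.

### 1.3 Contributions

In Section 2 we turn the contraction argument into a lower bound on passes. It removes the $\ln\ln(1/\Delta)$ factor from the bound of Assadi and Wang (2024), and holds for linear memory, random order and any $\delta\le1/2$. For $P$ passes it gives the optimal exponent, $\gamma\gtrsim\Delta^{-2/P}$. It also shows that logarithmic regret requires $\Omega(\ln T/\ln\ln T)$ passes.

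In Section 3 we give a matching algorithm. For constant $\delta$ it can be tuned to use $O((n+\ln\ln(1/\Delta))/\Delta^2)$ samples. Separating $n$ from the iterated logarithm was studied without memory constraints by Chen and Li (2015) and Chen et al. (2017). To our knowledge, it had not been achieved in a stream.

Together, these results determine $R^\star$ up to a constant factor. For large $n$ and $\gamma$ and small $\delta$, they give (Corollary 3.6)
$$R^\star\sim\Big(1-\frac sn\Big)\frac{\ln(\Delta^{-2})}{\ln\gamma}.$$

## 2 Lower Bound on the Number of Passes

All instances in this section are Bernoulli. The results hold for any order of arrival that does not depend on the instance. It may be fixed, random, or chosen by the algorithm. Storing statistics is free.

Let $\mathbb P_0$ be the law of the run when all means are $1/2$. Let $\mathbb P_{i,\varepsilon}$ be its law on the *planted instance* $(i,\varepsilon)$, in which arm $i$ has mean $1/2+\varepsilon$ instead. For $\eta\in(0,1)$ and $\kappa\ge1$, define
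$$\varepsilon_j=\tfrac14\kappa^{-j/2},\qquad m_j=\varepsilon_j^{-2},\qquad t_0=0,\qquad t_j=\eta\, n\, m_j\quad(j\ge1).$$
For each $i$, the instances $(i,\varepsilon_j)_{j\ge0}$ form a contracting sequence in the sense of Tuynman and Degenne (2025).

We change their argument in two ways. First, they compare consecutive instances, so the errors add up and the contraction ratio must grow with the length of the sequence. We compare every instance with the limit $\mathbb P_0$, as is usual in minimax bounds (Auer et al., 2002), and we add expectations. A constant ratio is then enough.

Second, a streaming algorithm can adapt within a pass, so we count arrivals. Number the pulls $1,2,\dots$, and let $D(I)$ be the number of distinct arms pulled during an interval $I$. At most $s+1$ arms are available at the first pull of $I$, and every other arm pulled during $I$ must arrive during $I$. Hence, for disjoint intervals,
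$$nR\ \ge\ \sum_I\big(D(I)-s-1\big)_+ .\tag{1}$$

Write $D_j=D((t_j,t_{j+1}])$ and $\alpha=1-(s+1)/n$. Let $N_i(t)$ be the number of pulls of arm $i$ among those numbered at most $t$. The event that arm $i$ is neglected at scale $j$ is
$$E_{i,j}=\{\tau>t_{j+1},\ N_i(t_{j+1})\le m_j\}.$$

**Lemma 2.1.** *Suppose that $\mathbb P_{i,\varepsilon_j}(E_{i,j})\le\eta^2/100$ for all $i\in[n]$ and $j<J$. Let $\pi=\mathbb P_0(\tau>t_J)$. Then for all $j<J$,*
$$\mathbb E_0\big[(D_j-s-1)\,\mathbb I\{\tau>t_J\}\big]\ \ge\ (\alpha\pi-2\eta)\,n .$$

*Proof.* The event $E_{i,j}$ is determined by the internal randomness, the order, the rewards of the other arms and the first $\lfloor m_j\rfloor$ rewards of arm $i$. For one reward of arm $i$, the likelihood ratio $d\mathbb P_0/d\mathbb P_{i,\varepsilon}$ has second moment $(1-4\varepsilon^2)^{-1}$ under $\mathbb P_{i,\varepsilon}$. By Cauchy–Schwarz,
$$\mathbb P_0(E_{i,j})^2\le(1-4\varepsilon_j^2)^{-m_j}\,\mathbb P_{i,\varepsilon_j}(E_{i,j})\le(4/3)^{16}\,\frac{\eta^2}{100}\le\eta^2 .$$

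At most $\eta n$ arms have $N_i(t_j)>m_j$. Suppose that $\tau>t_J$. If any other arm $i$ is not pulled during $(t_j,t_{j+1}]$, then $E_{i,j}$ holds. Therefore
$$D_j\,\mathbb I\{\tau>t_J\}\ge(1-\eta)n\,\mathbb I\{\tau>t_J\}-\sum_i\mathbb I(E_{i,j}).$$
Taking expectations and subtracting $(s+1)\pi$ gives the result. ∎

Efficiency provides the hypothesis of the lemma, and correctness forces $\pi$ to be large. Each scale then costs about $\alpha$ passes.

**Theorem 2.2.** *Let $\Delta\le1/4$. Consider an algorithm with memory $s$ that is $\delta$-correct and $\gamma$-efficient on all planted instances with $\varepsilon\in[\Delta,1/4]$.*

*(a) For every $\eta>0$ such that the first factor below is nonnegative,*
$$\frac1n\sum_{i=1}^n\mathbb E_{i,\Delta}[R]\ \ge\ \Big(\alpha\big(1-\delta-\tfrac1n\big)-4\eta\Big)\Big(\frac{\ln(\Delta^{-2})}{\ln(200\gamma/\eta^3)}-2\Big).$$
*The same bound holds for $\mathbb E_\mu[R]$ on every instance with $\max_i|\mu_i-\frac12|\le\Delta/\sqrt n$.*

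*(b) If the algorithm never uses more than $P$ passes, $\delta\le1/2$ and $s+2\le n/(8P)$, then $\gamma\ge cP^{-3}\Delta^{-2/P}$.*

The proof is in Appendix A. For $n\ge4$, $\delta\le1/2$ and $\alpha>0$, the choice $\eta=\alpha/32$ gives
$$R^\star\ \ge\ c\Big(1+\frac{\alpha\ln(1/\Delta)}{\ln(2\gamma/\alpha)}\Big).\tag{2}$$
For constant $\gamma$ and $\alpha$, this is $\Omega(\ln(1/\Delta))$.

**Regret.** Lemma 2.1 makes no reference to identification. It also applies to an algorithm that makes exactly $T\ge n$ pulls and is judged by its regret $\sum_i\Delta_i\mathbb E[N_i(T)]$.

**Theorem 2.3.** *Suppose that an algorithm with memory $s$ never uses more than $P$ passes, and has regret at most $\gamma\sum_{i\ne i^\star}1/\Delta_i$ on all planted instances, with $\gamma\ge1$.*

*(a) If $s+1\le n/2$, then $P\ge c\ln(T/n)/\ln(2\gamma)$.*

*(b) If $s+2\le n/(8P)$, then $\gamma\ge cP^{-3}(T/n)^{1/(P+1)}$.*

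In particular, for $T\ge n^2$, the classical guarantee $\gamma=O(\ln T)$ requires $\Omega(\ln T/\ln\ln T)$ passes.

## 3 A Matching Algorithm

Like the batched method of Tuynman and Degenne (2025), our algorithm alternates an exploration step that ignores $\delta$ with a step that certifies the answer. The usual analysis of such a scheme takes a union bound over the phases, which multiplies the cost of every arm by $\ln\ln(1/\Delta)$. We avoid this by tightening the confidence level only after a certification that almost succeeded.

Both steps are built from **duels**. One step of a duel of $a$ against $i$ pulls both arms. We write $S_t$ for the total reward of $a$ minus that of $i$ after $t$ steps. Every duel uses fresh samples.

### 3.1 Stopping Rule

The procedure Verify$(a,h,\ell,B)$ tests a stored candidate $a$ in one pass. Here $h$ and $B$ are positive integers and $\ell\ge1$. With $\theta_j=2^j/h$, the rejection time in the duel of $a$ against $i\ne a$ is
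$$T_i=\inf\Big\{t\ge1:\ S_t\ge2\theta_jt+\frac{\ell+j}{\theta_j}\ \text{ for some integer } j\ge0\Big\}.$$

The procedure runs each duel for $\min\{T_i,B\}$ steps, and gives up when the total number of steps reaches $2B$.

- It **completes** if $\sum_{i\neq a}\min\{T_i,B\}<2B$. At most one $T_i$ is then infinite.
- It **accepts** if $\sum_{i\ne a} T_i\le B$. Acceptance implies completion.

**Lemma 3.1.** *Let $d=\mu_a-\mu_i$.*

*(a) If $d\le1/h$, then $\mathbb P(T_i<\infty)\le e^{-3\ell}$.*

*(b) If $d\ge4/h$, then $\mathbb E[T_i^2]^{1/2}\le32\,(\ell+\log_2(hd))/d^2$.*

The proof is in Appendix B.

### 3.2 Finding a Candidate

The procedure Select$(a,h)$ uses the budget idea of Assadi and Wang (2020). It maintains a *leader*, initially $a$, and a *credit*, initially $0$.

When an arm other than the leader arrives, the credit increases by $h^2$. The leader then duels that arm, and each step costs one unit of credit. If $S_t$ reaches $h$, the arriving arm is discarded. If the credit runs out first, the arriving arm becomes the leader. The procedure returns the last leader, after at most $nh^2$ steps.

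**Lemma 3.2.** *Let $\Delta=\Delta(\mu)$ and suppose that $h\Delta\ge4$. Then* Select$(a,h)$ *returns $i^\star$ with probability at least $1-2e^{-h\Delta}$. If $a=i^\star$, its expected number of steps is at most $3nh/\Delta$.*

The proof is in Appendix B.

### 3.3 The Algorithm

> **Algorithm 1: Select and Verify**
>
> **Input:** $\delta\in(0,1)$ and an integer $g\ge2$.
>
> Set $L=\ln(e/\delta)$ and $k_1=1$. Let $a_0$ be the first arm.
>
> For $r=1,2,\dots$:
> 1. Set $h_r=g^r$, $\ell_r=L+\ln k_r$ and $B_r=\lceil nL+\ln r\rceil\,h_r^2$.
> 2. Let $a_r=$ Select$(a_{r-1},h_r)$.
> 3. Run Verify$(a_r,h_r,\ell_r,B_r)$. If it accepts, return $a_r$.
> 4. Set $k_{r+1}=k_r+1$ if it completed, and $k_{r+1}=k_r$ otherwise.

With memory $1$, each phase takes two passes. With memory $2$, we run Verify of phase $r$ and Select of phase $r+1$ in the same pass. This is possible because the latter depends on the past only through $a_r$.

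For the analysis, we let the phases continue after acceptance, so that all variables are defined for every $r$. Let $\mathcal F_r$ be the history before step 3 of phase $r$.

**Theorem 3.3.** *Algorithm 1 is $\delta$-correct on every instance with a unique best arm.*

*Proof.* On the event $a_r\ne i^\star$, let
$$G_r=\Big\{\sum_{i\notin\{a_r,i^\star\}}T_i<B_r\Big\}.$$
Acceptance requires both $G_r$ and $T_{i^\star}<\infty$, and these events are independent given $\mathcal F_r$. Moreover, $G_r$ alone implies completion. By Lemma 3.1(a),
$$\mathbb P(\text{phase } r\text{ accepts},\ a_r\ne i^\star\mid\mathcal F_r)\le e^{-3\ell_r}\,\mathbb P(\text{phase } r\text{ completes}\mid\mathcal F_r).$$
Each value of the counter is used by at most one phase that completes. The probability of a wrong answer is thus at most
$$\mathbb E\Big[\sum_re^{-3\ell_r}\,\mathbb I\{\text{phase } r\text{ completes}\}\Big]\le\sum_{k\ge1}\Big(\frac{\delta}{ek}\Big)^3\le\delta .$$
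The algorithm stops almost surely by inequality (6) of Appendix C. ∎

The counter can become large, but only when few arms are close to the best one. The next lemma, proved in Appendix C, shows that its total cost is small.

**Lemma 3.4.** *Let $\Delta=\Delta(\mu)$ and $r^\star=\min\{r: h_r\Delta\ge4\}$. There is a variable $V\ge0$, determined by the phases before $r^\star$, such that $\mathbb E[V^2]^{1/2}\le(\ln r^\star+\sqrt2)/3$ and*
$$\ln(k_{r^\star})\sum_{i\ne i^\star}\frac{\Delta^2}{\Delta_i^2}\ \le\ 2n+2V+\ln r^\star .$$

### 3.4 Pass and Sample Complexities

**Theorem 3.5.** *Let $\Delta=\Delta(\mu)$. For $2\le s\le n$, Algorithm 1 can be run with memory $s$ so that*
$$\mathbb E[\tau]\le C\,\frac{n\big(g^2+\ln(e/\delta)\big)+\ln\log_2(8/\Delta)}{\Delta^2},\qquad 
\mathbb E[R]\le\frac{n-s+2}{n}\cdot\frac{\ln(1/\Delta)}{\ln g}+C .$$
*With memory $1$, the same sample bound holds and $\mathbb E[R]\le2\ln(1/\Delta)/\ln g+C$.*

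**Sketch of proof.** The costs of the phases before $r^\star$ form a geometric series. From $r^\star$ on, the three lemmas show that phase $r$ fails with probability $O((h_r\Delta)^{-3})$, which compensates for the growth of the budgets. Additional memory holds the most recent arrivals, so that a pass can be simulated with $n-s+2$ new arrivals. The full proof is in Appendix C.

**Corollary 3.6.** *There is a universal constant $C_0$ such that the following holds. Suppose that $n\ge4$, $\delta\le1/2$, $2\le s+1\le0.99n$, $\gamma\ge C_0\ln(1/\delta)$ and $\exp(-e^n)\le\Delta\le1/4$. Then*
$$R^\star=\Theta\Big(1+\frac{\ln(1/\Delta)}{\ln\gamma}\Big).$$
*If in addition $s\ge2$, $n\to\infty$, $\delta\to0$ and $\ln(1/\Delta)/\ln\gamma\to\infty$, then*
$$R^\star=(1+o(1))\Big(1-\frac sn\Big)\frac{\ln(\Delta^{-2})}{\ln\gamma}.$$

*Proof.* In this range, $\ln\log_2(8/\Delta)\le2n$. Take $g=\lfloor\sqrt{\gamma/(2C)}\rfloor$, with $C$ from the sample bound of Theorem 3.5. For $C_0$ large enough, $g\ge2$ and Algorithm 1 is $\gamma$-efficient. Since $\ln g=\frac12\ln\gamma-O(1)$, both upper bounds follow.

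The first lower bound is (2). For the second, note that $\gamma\to\infty$ and apply Theorem 2.2(a) with $\eta=1/\ln\gamma$. ∎

For constant $\delta$ and $\gamma$, the pass complexity is therefore $\Theta(\ln(1/\Delta))$. For $\gamma$ of order $\ln\ln(1/\Delta)$, as in the guarantee of Jin et al. (2021), it is $\Theta(\ln(1/\Delta)/\ln\ln\ln(1/\Delta))$. Their guarantee thus does not match the lower bound in either regime.

### 3.5 A Fixed Number of Passes

Uniform sampling shows that the exponent in Theorem 2.2(b) is optimal.

**Proposition 3.7.** *Given $P$ and $\Delta$, let $u=\ln(2nP/(\delta\Delta^2))$. There is an algorithm with memory $1$ and at most $P$ passes that is $\delta$-correct and $(CPu\,\Delta^{-2/P})$-efficient on all instances of gap at least $\Delta$.*

*Proof.* Let $w_r=\Delta^{r/P}$. In pass $r$, pull each arm $\lceil13u/w_r^2\rceil$ times. Return the empirical best arm if it leads by more than $w_r/2$, or if $r=P$.

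By Hoeffding's inequality, with probability at least $1-\delta\Delta^2$, every estimate of every pass $r$ is accurate to within $w_r/5$. The answer is then correct, and it is returned no later than the first $r\ge1$ with $w_r\le\Delta(\mu)$. For that $r$ we have $w_r^{-2}\le\Delta^{-2/P}/\Delta(\mu)^2$. The complementary event contributes at most $CPnu$ to $\mathbb E[\tau]$. ∎

## 4 Perspectives

We determined the number of passes needed for sample efficient best arm identification when up to 99% of the arms can be stored. The main tool was a contracting sequence of instances, compared with its limit.

Three questions remain open. When $s=n-o(n)$, our bounds can differ by a factor of order $\ln(1/\alpha)$. Our lower bound also applies to algorithms that aim at $\gamma\sum_i\Delta_i^{-2}$ samples, but we do not prove that Algorithm 1 meets that stronger target. Finally, we do not know whether $O(\ln T/\ln\ln T)$ passes suffice for regret $O(\ln T\sum_i1/\Delta_i)$.

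## References

- Agarwal, A., Khanna, S. and Patil, P. (2022). A sharp memory-regret trade-off for multi-pass streaming bandits. *COLT*.
- Assadi, S. and Wang, C. (2020). Exploration with limited memory: streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits. *STOC*.
- Assadi, S. and Wang, C. (2022). Single-pass streaming lower bounds for multi-armed bandits exploration with instance-sensitive sample complexity. *NeurIPS*.
- Assadi, S. and Wang, C. (2024). The best arm evades: near-optimal multi-pass streaming lower bounds for pure exploration in multi-armed bandits. *COLT*. arXiv:2309.03145.
- Auer, P., Cesa-Bianchi, N., Freund, Y. and Schapire, R. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*.
- Chen, L. and Li, J. (2015). On the optimal sample complexity for best arm identification. Preprint.
- Chen, L., Li, J. and Qiao, M. (2017). Towards instance optimal bounds for best arm identification. *COLT*.
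- Farrell, R. H. (1964). Asymptotic behavior of expected sample size in certain one sided tests. *Annals of Mathematical Statistics*.
- He, Y., Ye, Z. and Zhang, C. (2025). Understanding memory-regret trade-off for streaming stochastic multi-armed bandits. *SODA*.
- Jin, T., Huang, K., Tang, J. and Xiao, X. (2021). Optimal streaming algorithms for multi-armed bandits. *ICML*.
- Karpov, N. and Wang, C. (2025). Nearly tight bounds for exploration in streaming multi-armed bandits with known optimality gap. *AAAI*.
- Mannor, S. and Tsitsiklis, J. (2004). The sample complexity of exploration in the multi-armed bandit problem. *JMLR*.
- Tao, C., Zhang, Q. and Zhou, Y. (2019). Collaborative learning with limited interaction: tight bounds for distributed exploration in multi-armed bandits. *FOCS*.
- Tuynman, A. and Degenne, R. (2025). The batch complexity of bandit pure exploration. arXiv:2502.01425.
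- Ye, Z., Zhang, C. and Zhao, J. (2025). Tight gap-dependent memory-regret trade-off for single-pass streaming stochastic multi-armed bandits. Preprint.

## A Proofs of the lower bounds

Throughout this appendix, $\kappa=200\gamma/\eta^3$.

### A.1 Proof of Theorem 2.2

Let $J\ge1$ satisfy
$$\kappa^J\le\frac{\eta}{32\Delta^2}.\tag{3}$$
Then $\varepsilon_j\ge\Delta$ for $j\le J$, and $2\Delta^2t_J/n\le\eta^2$.

**Efficiency.** By Markov's inequality, for $j<J$,
$$\mathbb P_{i,\varepsilon_j}(E_{i,j})\le\frac{\gamma nm_j}{t_{j+1}}=\frac{\gamma}{\eta\kappa}=\frac{\eta^2}{200}.$$
Hence Lemma 2.1 applies.

**Indistinguishability.** Let $\mathcal H$ consist of the internal randomness, the order and the rewards of the pulls numbered at most $t_J$. Let $v_i$ be the total variation distance between its laws under $\mathbb P_0$ and $\mathbb P_{i,\Delta}$. For $|x|\le1/4$, the Bernoulli divergence satisfies
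$$\mathrm{kl}(\tfrac12,\tfrac12+x)=-\tfrac12\ln(1-4x^2)\le4x^2 .$$
The chain rule, Pinsker's inequality and concavity give
$$\frac1n\sum_iv_i\le\frac1n\sum_i\sqrt{2\Delta^2\,\mathbb E_0[N_i(t_J)]}\le\sqrt{2\Delta^2t_J/n}\le\eta.\tag{4}$$
In the same way, if $\max_i|\mu_i-\frac12|\le\Delta/\sqrt n$, the laws of $\mathcal H$ under $\mathbb P_0$ and $\mathbb P_\mu$ are at distance at most $\eta$.

**Correctness.** Let $F_i$ be the event that arm $i$ is neither pulled after $t_J$ nor returned. We have $\mathbb P_{i,\Delta}(F_i)\le\delta$. Given $\mathcal H$, this event depends only on the rewards of the other arms. Its conditional probability is therefore the same under both laws, and $\mathbb P_0(F_i)\le\delta+v_i$.

Let $D_\infty=D((t_J,\infty))$. At most one arm is returned, so summing over $i$ yields
$$\mathbb E_0[D_\infty]\ge(1-\delta-\eta)n-1.\tag{5}$$
Since $D_\infty\le n\,\mathbb I\{\tau>t_J\}$, we get $\pi\ge1-\delta-\eta-1/n$.

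**Part (a).** Take $J=\lfloor\ln(\eta/(32\Delta^2))/\ln\kappa\rfloor$. As $32/\eta\le\kappa$, we have $J\ge\ln(\Delta^{-2})/\ln\kappa-2$. If $J\le0$, there is nothing to prove.

Otherwise, let $Z_j=(D_j-s-1)_+$ for $j<J$. This is a function of $\mathcal H$ with values in $[0,n]$. By Lemma 2.1 and (4),
$$\frac1n\sum_i\mathbb E_{i,\Delta}[Z_j]\ge(\alpha\pi-3\eta)n\ge\Big(\alpha\big(1-\delta-\tfrac1n\big)-4\eta\Big)n .$$
The same bound holds for $\mathbb E_\mu[Z_j]$. Summing over $j<J$ and using (1) proves the claim.

**Part (b).** Take $\eta=1/(20P)$, and suppose that (3) holds for $J=P$. On the event $\tau>t_P$, apply (1) to the first $P$ intervals and to $(t_P,\infty)$. Lemma 2.1 and (5) give
$$P\pi\ge P(\alpha\pi-2\eta)+1-\delta-\eta-\frac{s+2}{n}.$$
It follows that
$$1-\delta\le\frac{P(s+1)}n+2\eta P+\eta+\frac{s+2}n\le\frac18+\frac1{10}+\frac1{20}+\frac18<\frac12,$$
which is a contradiction. Hence
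$$\kappa>(640P)^{-1/P}\Delta^{-2/P}\ge\Delta^{-2/P}/640 .$$
Since $\kappa=200(20P)^3\gamma$, the result follows. ∎

### A.2 Proof of Theorem 2.3

The regret bound gives $\mathbb E_{i,\varepsilon_j}[T-N_i(T)]\le\gamma nm_j$. On $E_{i,j}$ we have
$$T-N_i(T)\ge\lfloor t_{j+1}\rfloor-m_j\ge t_{j+1}/2 .$$
By Markov's inequality, $\mathbb P_{i,\varepsilon_j}(E_{i,j})\le2\gamma/(\eta\kappa)=\eta^2/100$. Whenever $t_J<T$, Lemma 2.1 thus applies with $\pi=1$, and (1) gives
$$P\ge(\alpha-2\eta)J .$$

For (a), take $\eta=1/8$, so that $\alpha-2\eta\ge1/4$. The last inequality fails for $J=4P+1$. Hence $T\le t_{4P+1}=2n\kappa^{4P+1}\le n\kappa^{6P}$.

For (b), take $\eta=1/(20P)$, so that $\alpha-2\eta\ge1-9/(40P)$. The inequality fails for $J=P+1$. Hence $T\le t_{P+1}\le n\kappa^{P+1}$. ∎

## B Concentration and analysis of the duels

Let $Z$ be the difference of two independent rewards in $[0,1]$, plus any constant. By Hoeffding's lemma, $\mathbb E e^{\lambda(Z-\mathbb EZ)}\le e^{\lambda^2/4}$ for all $\lambda$.

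**Lemma B.1.** *Let $(Y_t)$ start at $0$ and have increments that are, conditionally on the past, of the above form with mean at most $-d<0$. Then $\mathbb P(\exists t:\ Y_t\ge x)\le e^{-4dx}$.*

*Proof.* The process $e^{4dY_t}$ is a nonnegative supermartingale, so Ville's inequality applies. ∎

### B.1 Proof of Lemma 3.1

(a) Since $d\le\theta_j$, the increments of $S_t-2\theta_jt$ have mean at most $-\theta_j$. By Lemma B.1,
$$\mathbb P(T_i<\infty)\le\sum_{j\ge0}e^{-4(\ell+j)}\le2e^{-4\ell}\le e^{-3\ell}.$$

(b) Choose $j\ge0$ with $d/8<\theta_j\le d/4$, and let $t^\star=32(\ell+j)/d^2$. For an integer $t\ge t^\star$, the event $T_i>t$ implies
$$S_t<\frac{dt}2+\frac{8(\ell+j)}d\le\frac{3dt}4 .$$
By Hoeffding's inequality, this has probability at most $e^{-td^2/16}$. Thus $(T_i-t^\star-1)_+$ is stochastically dominated by an exponential variable of mean $16/d^2$. It follows that
$$\mathbb E[T_i^2]^{1/2}\le t^\star+1+\frac{16\sqrt2}{d^2}\le\frac{32(\ell+j+1)}{d^2}.$$
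We conclude with $j+1\le\log_2(hd)$. ∎

### B.2 Proof of Lemma 3.2

If $i^\star$ is not the initial leader, it meets the leader when it arrives. By Lemma B.1, it is discarded with probability at most $e^{-4h\Delta}$. Otherwise it becomes the leader.

Now concatenate the duels of $i^\star$ during its first period as leader into one walk $Y_t$. Its increments have mean at least $\Delta$, and each duel contributes at most $h+1\le2h$ in total. If $i^\star$ is replaced by its $j$-th opponent, then at time $t=jh^2$,
$$Y_t\le 2jh=\frac{2t}h\le\frac{t\Delta}2,\qquad\text{so}\qquad \frac{3t\Delta}4-Y_t\ge\frac{h^2\Delta}4 .$$
By Lemma B.1, the probability that this happens for some $t$ is at most $e^{-h^2\Delta^2/4}\le e^{-h\Delta}$. This proves the first claim.

Suppose that $a=i^\star$, and let $\sigma\le nh^2$ be the number of steps of the walk. Optional stopping gives $\Delta\,\mathbb E[\sigma]\le\mathbb E[Y_\sigma]\le2nh$. The expected number of later steps is at most $nh^2e^{-h\Delta}\le nh/\Delta$. ∎

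## C Proofs for the algorithm

We write $\Delta=\Delta(\mu)$, $x_r=h_r\Delta$ and $\|X\|_2=\mathbb E[X^2]^{1/2}$. With $h_0=1$, we have $x_{r^\star-1}<4$. The analysis is valid for any orders of arrival fixed in advance, even if they differ between passes.

### C.1 Proof of Lemma 3.4

Call arm $i$ *close* in phase $r$ if $\Delta_i\le1/h_r$. Let $M_r$ be the number of close arms, including $i^\star$. Every close arm satisfies $\mu_{a_r}-\mu_i\le1/h_r$.

Suppose that $M_r\ge2$, and choose $M_r-1$ close arms different from $a_r$. Completion requires all but at most one of them to have a finite rejection time. By independence and Lemma 3.1(a),
$$\mathbb P(\text{phase }r\text{ completes}\mid\mathcal F_r)\le(M_r-1)(ek_r)^{-3(M_r-2)}\le k_r^{-3(M_r-2)} .$$

Let $V$ be the maximum of $(M_r-2)_+\ln k_r$ over the phases $r<r^\star$ that complete, with $V=0$ if there are none. A union bound gives $\mathbb P(V>v)\le r^\star e^{-3v}$ for $v\ge0$. Hence $\|V\|_2\le(\ln r^\star+\sqrt2)/3$.

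Let $k=k_{r^\star}$, and note that $k\le r^\star$. If $k\le7$, then $\ln k\le2$ and the claimed inequality is immediate. Otherwise, let $r<r^\star$ be the phase that completes with $k_r=\lceil k/2\rceil$. We split the suboptimal arms according to whether they are close in that phase.

- Since $\ln k\le2\ln k_r$, the close arms contribute at most $(M_r-1)\ln k\le2V+\ln r^\star$.
- At least $\lfloor k/2\rfloor$ phases lie in $[r,r^\star-1]$, so $x_r\le2^{3-\lfloor k/2\rfloor}$. An arm that is not close has $\Delta/\Delta_i\le x_r$. It therefore contributes at most $4^{3-\lfloor k/2\rfloor}\ln k\le2$.

Adding the two contributions proves the lemma. ∎

### C.2 Proof of Theorem 3.5

Let $\Lambda=nL+\ln r^\star$ and $y_r=\log_2x_r$. Let $\rho$ be the first phase that accepts. For $r\ge r^\star$ we have $x_r\ge4\cdot2^{r-r^\star}$, and therefore
$$r-r^\star\le y_r-2,\qquad \ln k_r\le\ln k_{r^\star}+y_r-2,\qquad \Lambda h_r^2\le B_r\le(\Lambda+y_r)h_r^2 .$$

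**Probability that a phase fails.** For $r\ge r^\star$, let $\Sigma_r=\mathbb I\{a_r=i^\star\}\sum_{i\ne a_r}T_i$, with the rejection times of phase $r$. The function $d\mapsto\log_2(h_rd)/d^2$ is decreasing for $d\ge4/h_r$. Minkowski's inequality, Lemma 3.1(b) and Lemma 3.4 give
$$\mathbb E[\Sigma_r^2\mid\mathcal F_r]^{1/2}\le32\sum_{i\ne i^\star}\frac{L+\ln k_r+\log_2(h_r\Delta_i)}{\Delta_i^2}\le\frac{32(\Lambda+2V+2ny_r)}{\Delta^2}.$$
Since $2\|V\|_2\le\Lambda$, we obtain $\|\Sigma_r\|_2\le64(\Lambda+ny_r)/\Delta^2$.

Phase $r$ accepts unless $a_r\ne i^\star$ or $\Sigma_r>B_r$. By Lemma 3.2, Markov's inequality for $\Sigma_r^2$ and $n\le\Lambda$,
$$\mathbb P(\rho>r)\le2e^{-x_r}+\Big(\frac{64(1+y_r)}{x_r^2}\Big)^2\le Cx_r^{-3}\qquad(r\ge r^\star).\tag{6}$$

**Samples used by Select.** We count steps, each of which is two pulls. The phases $r\le r^\star$ use at most $\sum_{r\le r^\star}nh_r^2\le Cg^2n/\Delta^2$ steps.

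For $r\ge r^\star$, Select of phase $r+1$ is run only if $\rho\ge r$, and this event belongs to $\mathcal F_r$. We distinguish whether $a_r=i^\star$ and apply Lemma 3.2. The expected number of steps is at most
$$\mathbb P(\rho\ge r)\frac{3nh_{r+1}}{\Delta}+2e^{-x_r}nh_{r+1}^2=\frac{g^2n}{\Delta^2}\Big(3x_{r-1}\mathbb P(\rho\ge r)+2x_r^2e^{-x_r}\Big).$$
By (6) and $x_{r^\star-1}<4$, the sum over $r\ge r^\star$ is at most $Cg^2n/\Delta^2$.

**Samples used by Verify.** The phases $r<r^\star$ use at most $\sum_{r<r^\star}2B_r\le C\Lambda/\Delta^2$ steps. The later phases with a wrong candidate contribute at most
$$\sum_{r\ge r^\star}4B_re^{-x_r}\le\frac4{\Delta^2}\sum_{r\ge r^\star}(\Lambda+y_r)x_r^2e^{-x_r}\le\frac{C\Lambda}{\Delta^2}.$$
By Cauchy–Schwarz, the later phases with the right candidate contribute at most
$$\sum_{r\ge r^\star}\|\Sigma_r\|_2\,\mathbb P(\rho\ge r)^{1/2}\le\frac{C(\Lambda+n\log_2g)}{\Delta^2}.$$
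Here we used (6), $y_{r^\star}\le2+\log_2g$ and $y_r=y_{r-1}+\log_2g$. Since $r^\star\le\log_2(8/\Delta)$, the bound on $\mathbb E[\tau]$ follows.

**Passes.** By (6),
$$\mathbb E[\rho]\le r^\star+C\le\frac{\ln(1/\Delta)}{\ln g}+C .$$
The algorithm uses $2\rho$ passes with memory $1$, and $\rho+1$ passes with memory $2$.

With memory $s\ge2$, we reserve two places for the algorithm and keep the last $s-2$ arrivals in the others. Each pass after the first is simulated by presenting these $s-2$ arms, followed by the next $n-s+2$ arrivals. The stream repeats in a fixed order, so every arm is presented exactly once.

The simulation needs $n+\rho(n-s+2)$ arrivals in total. Hence $R\le2+\rho(n-s+2)/n$, and taking expectations completes the proof. ∎
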